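\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\er}{\mathfrak e}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[The nearest neighbor test in growing dimension]{Detection Thresholds and Pitman Efficiency of the Nearest Neighbor Two-Sample Test in Growing Dimension}
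\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bhattacharya determined the detection threshold of the two-sample test based on the $K$-nearest neighbor graph in fixed dimension $d$. For $d\ge 9$ it is $N^{-1/2+2/d}$ in favorable directions, which suggests that the test keeps improving with the dimension. We let $d$ depend on the sample size $N$. For a general class of smooth densities and every $d=o(\log N)$, we derive the local power of the test in terms of a parameter $t_N\asymp\sqrt d\,N^{-2/d}$. A second phase transition occurs at $t_N\asymp1$, where $d\sim4\log N/\log\log N$. The threshold is $N^{-1/2}/t_N$ before it and $N^{-1/2}e^{(1/2+o(1))t_N^2}$ after it. At the transition the test attains the parametric rate with $K$ fixed, and we compute its Pitman efficiency. For the spherical normal problem we also find the exponent of the threshold in all larger dimensions.
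\end{abstract}

\maketitle

\section{Introduction}

Let two independent samples be drawn from densities $f$ and $g$ on $\R^d$, and consider testing
\[
H_0:f=g\quad\text{versus}\quad H_1:f\ne g.
\]
A graph-based test joins nearby points of the pooled sample and rejects when few edges run between the samples. Friedman and Rafsky \cite{FR} used the minimum spanning tree, Schilling \cite{S} and Henze \cite{H} used the $K$-nearest neighbor ($K$-NN) graph, and Chen and Friedman \cite{CF} proposed a variant for high-dimensional data.

For fixed $d$ and $K$, the $K$-NN test has zero Pitman efficiency \cite{B19}. Its detection threshold was found by Bhattacharya \cite[Theorem 4.2]{B20}, for compactly supported parametric families. With total sample size $N$, the threshold is $N^{-1/4}$ if $d\le8$. If $d\ge9$, it is $N^{-1/2+2/d}$ in some directions and $N^{-2/d}$ in others. The first rate approaches $N^{-1/2}$ as $d$ increases, which is called a blessing of dimensionality in \cite{B20}. Huang and Sen \cite{HS} extended the analysis to several samples, and Kanekar \cite{Ka} to $K=o(N^{1/4})$, both in fixed dimension.

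When $d$ is large the graph develops hubs, that is, points of very large in-degree \cite{NRT,RNI}, and these inflate the variance of the statistic. The closest work on power in growing dimension is by Chen \cite{C}. It treats the test of \cite{CF} with $K=1$, for balanced spherical normal samples with $d/\log N\to\gamma$. It gives a variational formula for the growth of the expected null variance, and local power for $0<\gamma<0.449\ldots$. To our knowledge, the local power was not known for any family when $1\ll d\ll\log N$. We show that the test behaves best in this range.

\subsection{The $K$-NN test}
We use the Poissonized setting of \cite{B20,Ka}. The samples are independent Poisson processes with intensities $N_1f$ and $N_2g$. Put $N=N_1+N_2$, $p=N_1/N$ and $q=N_2/N$. Throughout, $K$ is fixed and $p$ converges to a limit in $(0,1)$, while $d$, $f$ and $g$ may depend on $N$.

The pooled sample $\cZ$ is a Poisson process with intensity $N\phi$, where $\phi=pf+qg$. Let $L_N$ be its size. Join each point to its $K$ nearest neighbors (to all other points if $L_N\le K$), and let $\cE$ be the set of directed edges. Let $T$ be the number of edges from the first sample to the second. Write $D_y$ for the in-degree of $y$, and $M$ for the number of edges whose reverse is also an edge. Define
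\begin{equation}\label{sigmahat}
\hat\sigma^2=p^2q^2K^2+\frac{pq}{N}\sum_{y\in\cZ}(pD_y-qK)^2+\frac{p^2q^2}{N}(KL_N+M).
\end{equation}
The test rejects $H_0$ when
\begin{equation}\label{test}
Z_N:=\frac{T-pqKN}{\hat\sigma\sqrt N}\le z_\alpha=\Phi^{-1}(\alpha).
\end{equation}
Under $H_0$, $\E\hat\sigma^2=N^{-1}\Var T+o(1)$. Thus \eqref{test} is the test of \cite{B20} with the null variance estimated from the graph. The estimate is needed because the limiting variance stops being distribution-free when $d$ grows.

\subsection{Summary of results}
We measure the distance between $f$ and $g$ by the standard deviation $\delta$ of the log-likelihood ratio.
\begin{enumerate}
\item Theorem \ref{main} gives the asymptotic law of $Z_N$ under local alternatives for every sequence $d=o(\log N)$, bounded or not. The densities need no symmetry or product structure. For fixed $d$ it gives the thresholds of \cite{B20} for densities with unbounded support, an extension anticipated in that paper.
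\item The threshold has a second phase transition, governed by a parameter $t_N\asymp\sqrt d\,N^{-2/d}$. In favorable directions it is as follows (Corollary \ref{thresholds}).
\[
\begin{array}{c|c|c|c}
d\le8 & d\ge9,\ t_N\to0 & t_N\asymp1 & t_N\to\infty\\ \hline
\rule{0pt}{14pt}N^{-1/4} & d^{-1/2}N^{-1/2+2/d} & N^{-1/2} & N^{-1/2}e^{(1/2+o(1))t_N^2}
\end{array}
\]
In these directions the Pitman efficiency is positive exactly when $t_N\asymp1$. Corollary \ref{pitman} gives its value.
\item For the spherical normal problem, Theorem \ref{gauss} gives the exponent of the threshold whenever $d/\log N\to\gamma\in(0,\infty]$. So every growth rate of $d$ is covered in this example.
\end{enumerate}
Our densities are positive on all of $\R^d$, so supports with a boundary are not treated. Beyond $d=o(\log N)$ we treat only the spherical normal problem.

\subsection{Organization}
Section \ref{sec:power} states the results and outlines the argument. Theorem \ref{main} is proved in Appendix \ref{appA}, and Theorem \ref{gauss} in Appendix \ref{appB}.

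\section{Local power of the $K$-NN test}\label{sec:power}

\subsection{Power against local alternatives}
Let $X\sim f$. For a function $G$ on $\R^d$, write $\E G=\E G(X)$ and $\|G\|_2^2=\E G^2$. Write the two densities as
\begin{equation}\label{alt}
f=e^{-V},\qquad g=\frac{fe^{\delta s}}{\E e^{\delta s}},\qquad \E s=0,\quad \E s^2=1,\quad\delta\ge0.
\end{equation}
Here $s$ is the standardized log-likelihood ratio. It may depend on $N$, so \eqref{alt} does not restrict us to exponential families. Put
\[
S=\sqrt d\,s,\qquad W=\frac{\Delta f}{f}=|\nabla V|^2-\Delta V,\qquad \br x=1+\frac{|x|}{\sqrt d}.
\]

\begin{assumption}\label{ass}
There is a constant $C_0$, not depending on $N$, such that:
\begin{enumerate}
\item[(a)] $\E|X|^2\le C_0d$, and $\E e^{G-\E G}\le e^{C_0\operatorname{Lip}(G)^2}$ for every Lipschitz function $G$.
\item[(b)] The operator norms $\|\nabla^2V\|$ and $\|\nabla^2S\|$ are at most $C_0$.
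\item[(c)] Each $G\in\{V,S,W\}$ is $C^3$, and $d^{-1/2}(|\nabla G|+|\nabla\Delta G|)+\|\nabla^2G\|\le C_0\br x^{C_0}$.
\end{enumerate}
\end{assumption}

The concentration in (a) follows from a dimension-free logarithmic Sobolev inequality \cite{Le}. One example is a centered normal density whose covariance eigenvalues stay in a compact subset of $(0,\infty)$, with $S$ quadratic and of bounded Hessian. Another is a product of copies of a density proportional to $e^{-x^2/2-w(x)}$, with $w$ a Schwartz function, and $S=\sum_is_1(x_i)$ with $s_1''$ and $s_1'''$ bounded and continuous.

Define
\begin{equation}\label{params}
\tau_N=\frac{e^{2\E V/d}}{2\pi e}\,N^{-2/d},\qquad t_N=\frac{\tau_N\|W\|_2}{2},\qquad \rho_N=\frac{\E[Ws]}{\|W\|_2}.
\end{equation}
The first factor in $\tau_N$ is the entropy power of $f$, and $\rho_N$ is the correlation of $s$ with $\Delta f/f$. Lemma \ref{basic} shows that $t_N\asymp\sqrt d\,N^{-2/d}$. Let $\omega_d$ be the volume of the unit ball. Put $a_N=0$ for $d\le2$, and
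\begin{equation}\label{aN}
a_N=\frac{\Gamma(K+1+2/d)}{2d\,K!\,(N\omega_d)^{2/d}}\int f^{1-2/d}\,\nabla V\cdot\nabla s\,dx\qquad(d\ge3).
\end{equation}

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} holds, $d=o(\log N)$, and $\delta(1+t_N)\to0$. Let $\sigma_N^2=\E\hat\sigma^2$. On an extension of the probability space there are variables $Z_N^0$, converging in distribution to $N(0,1)$, such that
\begin{equation}\label{expansion}
Z_N=Z_N^0-\frac{Kp^2q\sqrt N}{\sigma_N}\Big\{\big(a_N+o_P(t_N)\big)\delta+\big(q+o_P(1)\big)\delta^2\Big\}+o_P(1).
\end{equation}
Here $a_N=O(t_N)$, and $a_N=t_N(\rho_N+o(1))$ if $d\to\infty$. Moreover, $\sigma_N=N^{o(1)}$, and the following hold.
\begin{enumerate}
\item[(a)] If $t_N=O(1)$, then $\sigma_N\asymp1$.
\item[(b)] If $t_N\asymp1$, then $\sigma_N^2=pq\{(1-3pq)K^2+pK+p^2K^2(e^{t_N^2}-1)\}+o(1)$.
\item[(c)] If $t_N\to\infty$, then $\log\sigma_N^2=(1+o(1))t_N^2$.
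\end{enumerate}
\end{thm}

Taking $\delta=0$ shows that the test has asymptotic level $\alpha$. Since $t_N=o(\sqrt{\log N})$, the condition on $\delta$ holds whenever $\delta=O(1/\sqrt{\log N})$.

\begin{cor}[Detection thresholds]\label{thresholds}
Under the hypotheses of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[(a)] If $d\le8$, the power tends to $\alpha$ for $\delta\ll N^{-1/4}$, and to $1$ for $\delta\gg N^{-1/4}$.
\item[(b)] If $d\ge9$, let $\delta_N^*=\sigma_N/(t_N\sqrt N)$. Then $\delta_N^*\asymp d^{-1/2}N^{-1/2+2/d}$ if $t_N=O(1)$, and $\delta_N^*=N^{-1/2}e^{(1/2+o(1))t_N^2}$ if $t_N\to\infty$.
\begin{itemize}
\item[--] If $\delta/\delta_N^*\to h\in[0,\infty)$, the power is $\Phi(z_\alpha+Kp^2qh\,a_N/t_N)+o(1)$.
\item[--] If $\liminf a_N/t_N>0$ (a favorable direction) and $\delta\gg\delta_N^*$, the power tends to $1$.
\item[--] If $\limsup a_N/t_N<0$, the power tends to $0$ for $\delta_N^*\ll\delta\ll t_N$, and to $1$ for $\delta\gg t_N$.
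\end{itemize}
\end{enumerate}
\end{cor}

\begin{proof}
Compare the two terms in braces in \eqref{expansion}. If $d\le8$, then $t_N=O(N^{-1/4})$. If $d\ge9$, then $t_N\ge cN^{-2/9}$, so $\delta_N^*\ll t_N$.
\end{proof}

\begin{cor}[Pitman efficiency]\label{pitman}
Suppose that Assumption \ref{ass} holds, $d=o(\log N)$ and $\delta=h/\sqrt N$ with $h>0$. If $t_N\to0$ or $t_N\to\infty$, the power tends to $\alpha$. If $t_N\to t\in(0,\infty)$ and $\rho_N\to\rho$, the power is
\begin{equation}\label{pitmanpower}
\Phi\left(z_\alpha+h\sqrt{pq}\;\frac{\rho\,t}{\sqrt{e^{t^2}-1+\frac1{pK}+\frac{1-3pq}{p^2}}}\right)+o(1).
\end{equation}
\end{cor}

\begin{proof}
By \eqref{expansion}, the power is $\Phi(z_\alpha+Kp^2qh(a_N+o(t_N))/\sigma_N)+o(1)$. Now use parts (a)--(c) of Theorem \ref{main}.
\end{proof}

The two-sample score test based on $s$ has limiting power $\Phi(z_\alpha+h\sqrt{pq})$. So for $\rho>0$, the square of the last fraction in \eqref{pitmanpower} is the Pitman efficiency of the $K$-NN test relative to the score test. The condition $t_N\asymp1$ says that $d\log d=4\log N+O(d)$, and it forces $d\sim4\log N/\log\log N$. In this window the unfavorable directions are lost: if $\rho<0$, the power tends to $0$ whenever $N^{-1/2}\ll\delta\ll1$.

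\begin{remark}
For fixed $d$, the two terms in braces in \eqref{expansion} correspond to the gradient and Hessian terms of \cite{B20}. The first agrees with the formula there after an integration by parts. The second is half of the value printed there, where the factor $\frac12$ in the Taylor expansion appears to have been dropped.
\end{remark}

\subsection{Proof outline}
As in \cite{B20}, the power is determined by the mean of $T$ and its variance. In fixed dimension both are computed by treating the density as nearly constant around each point. This fails in growing dimension. When $t_N\asymp1$, for instance, $\log f$ changes by a diverging amount along a typical edge.

Our replacement is an estimate for the average of a density over a ball, with dimension-free constants (Lemma \ref{barrier}). It is proved by constructing subharmonic and superharmonic barriers. It has two consequences. First, $s$ decreases by about $\rho_Nt_N$ along an edge, on average. This produces the signal. Second, a point at $y$ has expected in-degree about $K\exp\{-\tau_NW(y)/2-t_N^2/2\}$, and an integration by parts shows that $W$ has a Gaussian Laplace transform at the relevant scale. This produces the factor $e^{t_N^2}$ in the variance. The signal is linear in $t_N$ while the noise grows like $e^{t_N^2/2}$, so their ratio peaks at $t_N\asymp1$.

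\subsection{Example: spherical normal}
Let $f=N(0,I_d)$ and $s=\pm(|x|^2-d)/\sqrt{2d}$. Then $g=N(0,\lambda I_d)$ with $\lambda^{-1}=1\mp\delta\sqrt{2/d}$. Here $W=|x|^2-d$, so
\[
t_N=\sqrt{d/2}\;N^{-2/d},\qquad\rho_N=\pm1.
\]
For $d\ge9$, an increase of the variance is therefore a favorable direction.

To treat larger dimensions, suppose that $(\log N)/d\to\kappa^2$ with $\kappa\in[0,\infty)$. For $\kappa>0$, let
\[
I(u,v,w)=\frac{\kappa u+\kappa v-\log\{(1+\kappa u)(1+\kappa v)-\kappa^2w^2\}}{2\kappa^2}
\]
when $1+\kappa u$ and the argument of the logarithm are positive, and $I=\infty$ otherwise. For $\kappa=0$, let $I(u,v,w)=u^2/4+v^2/4+w^2/2$. Write $I(u)=I(u,0,0)$, and define
\begin{align}
\theta(u)&=\min\{v-2w:\ I(u,v,w)\le1+I(u)\},\label{theta}\\
\psi(\kappa)&=\max\{2+I(v)-2I(u,v,w):\ I(u)\le1,\ I(v)\le1,\ v-2w\le\theta(u)\}.\label{psi}
\end{align}

\begin{thm}\label{gauss}
We have $0<\psi(\kappa)<1$ and $\psi(0)=\frac12$. In the spherical normal problem, suppose that $(\log N)/d\to\kappa^2$ and $\delta=N^{-\beta+o(1)}$ with $\beta>0$.
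\begin{enumerate}
\item[(a)] If $\beta>(1-\psi(\kappa))/2$, the power tends to $\alpha$.
\item[(b)] If $\beta<(1-\psi(\kappa))/2$, the power tends to $1$ when $g$ has the larger variance, and to $0$ when $g$ has the smaller variance.
\end{enumerate}
\end{thm}

Thus the threshold for an increase in variance starts at $N^{-1/4}$, reaches $N^{-1/2}$ when $\sqrt d\,N^{-2/d}\asymp1$, and returns to $N^{-1/4+o(1)}$ when $d\gg\log N$. Among all sequences of dimensions, the parametric rate is attained only in that window. The use of large deviations of Gram matrices to count shared neighbors is due to Chen \cite{C}. Theorem \ref{gauss} needs no restriction on $d/\log N$ because we show that the largest hub never dominates the variance (Lemma \ref{variational}).

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We drop the subscript from $\tau_N$, $t_N$ and $\rho_N$. The letters $C,c$ denote positive constants that do not depend on $N$, and $N$ is assumed large. By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$. For a function $h$, we write $h(F)=\int_Fh$ when $F$ is a set, and $\bar h(x,r)$ for the Lebesgue average of $h$ over the ball $B(x,r)$. Let $B_A=B(0,A\sqrt d)$, and put
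\[
\cA_0=\Delta-2\nabla V\cdot\nabla,\qquad \ell=\log\frac gf,\qquad Q(z)=\frac{qe^z}{p+qe^z},\qquad \eta=Q(\ell)-q.
\]
Given $\cZ$, the points belong to the second sample independently, with probabilities $q+\eta(x)$.

\subsection{Preliminaries}
We use the Mecke formula \cite[Theorem 4.4]{LP} and the following standard facts.
\begin{enumerate}
\item[(F1)] If $F$ is a square-integrable function of a Poisson process with intensity measure $\mu$, and $\mathsf D_zF$ is its change when $z$ is added, then $\Var F\le\int\E(\mathsf D_zF)^2\mu(dz)$ \cite[Theorem 18.7]{LP}.
\item[(F2)] Suppose that a sum of $n$ centered variables, each bounded by $b$, has variance one and a dependency graph of maximum degree $D\ge1$. Then its Kolmogorov distance from $N(0,1)$ is at most $CD^{10}nb^3$ \cite[Theorem 2.7]{CS}.
\item[(F3)] If $w$ is uniform on the unit ball of $\R^d$, then $\E e^{F(w)-\E F(w)}\le e^{C\operatorname{Lip}(F)^2/d}$ \cite{Le}.
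\item[(F4)] All in-degrees are at most $D_{\max}:=K9^d$. Indeed, $9^d$ cones of angular diameter less than $\pi/3$ with apex $y$ cover $\R^d$, and each contains at most $K$ in-neighbors of $y$.
\item[(F5)] If $F$ is $C^2$, then $\bar F(x,r)-F(x)=r^2\Delta F(y)/(2(d+2))$ for some $y$ with $|y-x|\le r$.
\end{enumerate}

Call $G$ \emph{tame} if $|G|\le Cd\br x^C$ and $|\nabla G|\le C\sqrt d\br x^C$. The next lemma places no restriction on the growth of $d$.

\begin{lem}\label{basic}
Suppose that Assumption \ref{ass} holds and $\delta\to0$.
\begin{enumerate}
\item[(i)] $\E e^{\lambda d\br X^2}\le e^{C\lambda d}$ for $0\le\lambda\le c$.
\item[(ii)] $|\nabla V|,|\nabla S|\le C\sqrt d\br x$ and $|V|,|S|,|W|\le Cd\br x^2$. The functions
\begin{equation}\label{list}
V,\quad W,\quad|\nabla V|^2,\quad\Delta W,\quad\nabla V\cdot\nabla W,\quad\cA_0S
\end{equation}
are tame. If $G$ is tame, $\varepsilon>0$ and $d\to\infty$, then $\P(|G-\E G|>\varepsilon d)\le e^{-c(\varepsilon)d}$.
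\item[(iii)] $\E e^{c|s|}\le C$. Hence $\ell=\delta s+O(\delta^2)$, $\int\eta^2\phi=(1+o(1))p^2q^2\delta^2$, and $\E(\phi/f)^k\to1$ for every real $k$. In particular, $\phi(F)\le Cf(F)^{1/2}$ for all sets $F$.
\item[(iv)] $\E[WG]=\E[\nabla V\cdot\nabla G]=\E\Delta G$ for $G\in\{1,|x|^2,s,W\}$. Also $\|W\|_2^2\asymp d$, $\E|\nabla V|^2\ge cd$, and $\tau\asymp N^{-2/d}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Assumption \ref{ass}(a), applied to multiples of $|x|$, gives $f(B_A^c)\le e^{-cA^2d}$ for $A\ge2\sqrt{C_0}$. This proves (i) for one value of $\lambda$. Jensen's inequality gives it for smaller values.

(ii) The gradient bounds follow from (b), and from (c) at $x=0$. For large fixed $A$, the ball $B_A$ has volume $e^{O(d)}$ and probability at least $\frac12$, and $V-V(0)=O(d)$ on it. So $V(0)=O(d)$. Also $S(0)=O(d)$, because $\E S=0$. The remaining bounds and tameness now follow from (b) and (c). If $G$ is tame, its composition $\tilde G$ with the projection onto $B_A$ is $C\sqrt d$-Lipschitz. It equals $G$ outside a set of probability $e^{-cd}$, and $|\E G-\E\tilde G|\le Cde^{-cd}$. Apply (a) to multiples of $\tilde G$.

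(iii) The function $\tilde s$ is $C$-Lipschitz and has bounded mean. Off $B_A$, use $|s|\le C\sqrt d\br x^2$, part (i) and the Cauchy--Schwarz inequality. This gives $\E e^{c|s|}\le C$. The rest follows by Taylor expansion, since $\phi/f=p+qe^\ell$ and $Q'(0)=pq$.

(iv) The identities are integrations by parts, justified by (i). They give $\E W=0$ and $\|W\|_2^2=\E\Delta W\le Cd$. Next, $\E[W|X|^2]=2d$, while $\Var|X|^2\le Cd$ by (a). Hence $\|W\|_2^2\ge cd$. Likewise $\E[X\cdot\nabla V]=d$ gives $\E|\nabla V|^2\ge cd$. Finally, $\E V=O(d)$.
\end{proof}

Fix $A$ so large that $\phi(B_A^c)\le100^{-d}$. For $0<u<N$, define the radius $r_u(x)$ by
\[
N\phi\big(B(x,r_u(x))\big)=u.
\]
The function $r_u$ is $1$-Lipschitz. Put
\begin{equation}\label{LambdaPsi}
\Lambda_u(x)=\log\frac{\bar\phi(x,r_u(x))}{\phi(x)},\qquad
\Psi_{x,u}(\lambda)=\log\frac{\int_{B(x,r_u(x))}e^{\lambda(s(y)-s(x))}f(y)\,dy}{f(B(x,r_u(x)))}.
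\end{equation}

\subsection{Averages over balls}

\begin{lem}\label{barrier}
For every $C_1$ there are $C$ and $\vartheta_0>0$, not depending on $d$, with the following property. Let $\vartheta=r^2/d\le\vartheta_0$. Let $h>0$ and $G$ be $C^2$ on the closure of $B(x,r)$, and let $\cA=\Delta+2\nabla\log h\cdot\nabla$. Suppose that on this ball
\[
|\nabla\log h|,\,|\nabla G|\le C_1\sqrt d,\qquad|G|\le C_1d,\qquad\Big|\frac{\Delta h}h-G\Big|\le e_1,\qquad|\cA G-k_0|\le e_2,
\]
where $e_1,e_2,k_0$ are numbers of absolute value at most $C_1d$. Then
\[
\left|\log\frac{\bar h(x,r)}{h(x)}-\frac{\vartheta G(x)}2-\frac{\vartheta^2k_0}8\right|
\le C\Big\{\vartheta e_1+\vartheta^2e_2+\big(\sqrt\vartheta+d^{-1}\big)\vartheta\big(|G(x)|+\sqrt d+\vartheta d\big)\Big\}.
\]
\end{lem}

\begin{proof}
Let $\zeta(y)=(r^2-|y-x|^2)/(2d)$ and $J=(G^2+d)^{1/2}$. On the ball,
\[
0\le\zeta\le\frac\vartheta2,\quad|\nabla\zeta|\le\sqrt{\vartheta/d},\quad\cA\zeta=-1+O(\sqrt\vartheta),\quad|\nabla J|\le C\sqrt d,\quad|\cA J|\le Cd.
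\]
For a constant $H$ with $1\le H\le\vartheta^{-1/2}$, define
\[
e_0=2e_1+\vartheta e_2+H^2\vartheta^{3/2}d,\qquad P_\pm=G+\tfrac12k_0\zeta\mp\big(H\sqrt\vartheta\,J+e_0\big).
\]
The constants below do not depend on $H$. For $P=P_\pm$ we have $|\nabla P|\le C\sqrt d$ and $|P|\le C(J+\vartheta d+e_0)\le Cd$. Therefore
\begin{align*}
P\cA\zeta+2\nabla\zeta\cdot\nabla P&=-P+O\big(\sqrt\vartheta\,(|P|+1)\big),\\
\zeta\cA P&=\tfrac12k_0\zeta+\zeta(\cA G-k_0)+O(H\vartheta^{3/2}d),\\
|\nabla(\zeta P)|^2&=O(\vartheta|P|+\vartheta^2d).
\end{align*}
The first two left sides add up to $\cA(\zeta P)$. Hence
\begin{align*}
\frac{\Delta(he^{\zeta P_\pm})}{he^{\zeta P_\pm}}
&=\frac{\Delta h}h+\cA(\zeta P_\pm)+|\nabla(\zeta P_\pm)|^2\\
&=\pm\big(H\sqrt\vartheta\,J+e_0\big)+\Big(\frac{\Delta h}h-G\Big)+\zeta(\cA G-k_0)+O\big(\sqrt\vartheta\,(J+e_0)+H\vartheta^{3/2}d\big).
\end{align*}
The two middle terms total at most $e_1+\vartheta e_2/2$ in absolute value. Choose $H$ large and then $\vartheta_0$ small. The first term then determines the sign. So $he^{\zeta P_+}$ is subharmonic and $he^{\zeta P_-}$ is superharmonic. Both equal $h$ on the boundary sphere. The average of $h$ over that sphere therefore lies between $h(x)e^{\vartheta P_+(x)/2}$ and $h(x)e^{\vartheta P_-(x)/2}$. This is the claimed estimate for spheres.

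The ball average is a mixture of sphere averages of radius $r\nu$, where $\nu$ has density $d\,\nu^{d-1}$ on $[0,1]$. Replacing $\vartheta$ by $\vartheta\nu^2$ decreases the error bound. It changes the main term by at most $b(1-\nu^2)\le-2b\log\nu$, where $b=\vartheta|G(x)|+\vartheta^2|k_0|\le d/4$. Finally, $\E\nu^{\pm2b}=d/(d\pm2b)=e^{O(b/d)}$.
\end{proof}

For the rest of this subsection let $d\to\infty$. Then $\tau\to0$ and $t\asymp\tau\sqrt d$, so $t+t^2=o(\tau d)$. Let $\cT$ be the set of $x\in B_A$ at which each function in \eqref{list} is within $\varepsilon_Nd$ of its mean. Since $\tau d+\log d=o(d)$, Lemma \ref{basic} allows us to let $\varepsilon_N\to0$ so slowly that
\begin{equation}\label{atypical}
f(\cT^c)+\phi(\cT^c)=o\big(e^{-k(\tau d+\log d)}\big)\quad\text{for every fixed }k.
\end{equation}
Call a point \emph{nearly typical} if its distance from $\cT$ is $O(\sqrt{\tau d})$. At such points each function in \eqref{list} equals its mean up to $o(d)$, uniformly. Put
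\[
\cU=[d^{-3},d^2],\qquad\lambda_0=\max(1,t),\qquad\er(x)=\tau|W(x)|+t+t^2.
\]

\begin{lem}\label{local}
Let $d\to\infty$. The following hold uniformly in $u\in\cU$ and in $x$.
\begin{enumerate}
\item[(a)] On $B_{A+1}$, we have $r_u^2=(1+o(1))\tau d\,e^{2(V-\E V)/d}\asymp\tau d$, $|\nabla r_u|\le C\sqrt\tau$ and $|\Lambda_u|\le C\tau d$.
\item[(b)] For nearly typical $x$, we have $\Lambda_u(x)=\tau W(x)/2-t^2/2+o(\er(x))$.
\item[(c)] For $x\in\cT$ and $|\lambda|\le\lambda_0$, we have $\Psi_{x,u}(\lambda)=-\lambda\rho t+o(\er(x))$.
\end{enumerate}
\end{lem}

\begin{proof}
On $B_{A+2}$ we have $|\nabla s|\le C$ and $|s|+|\cA_0s|\le C\sqrt d$. Also
\begin{equation}\label{tilt}
\frac{\Delta(fe^{\lambda s})}{fe^{\lambda s}}=W+\lambda\cA_0s+\lambda^2|\nabla s|^2.
\end{equation}
It follows that, on $B_{A+2}$,
\begin{equation}\label{pooled}
\log\phi=-V+O(\delta\sqrt d),\qquad\nabla\log\phi=-\nabla V+O(\delta),\qquad\frac{\Delta\phi}\phi=W+O(\delta\sqrt d).
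\end{equation}

(a) On a ball $B=B(x,r)$ with $r=O(\sqrt{\tau d})$, we have $\log\phi=-V(x)+o(d)$. Since $\omega_d^{2/d}\sim2\pi e/d$ and $u^{2/d}\to1$, the formula for $r_u$ follows. Next, $|\nabla_x\phi(B)|\le C\sqrt d\,\phi(B)$, and the divergence theorem gives
\[
r\,\partial_r\phi(B)=\int_B\big(d+(y-x)\cdot\nabla\log\phi(y)\big)\phi(y)\,dy=d\big(1+O(\sqrt\tau)\big)\phi(B).
\]
Implicit differentiation now bounds $\nabla r_u$. The bound on $\Lambda_u$ is Lemma \ref{barrier} with $G=0$, $k_0=e_2=0$ and $e_1=Cd$.

(b) Here $\vartheta=(1+o(1))\tau$. On the ball, $\cA_0W=\E\cA_0W+o(d)=-\|W\|_2^2+o(d)$, by Lemma \ref{basic}(iv). Apply Lemma \ref{barrier} with $h=\phi$, $G=W$, $k_0=-\|W\|_2^2$, $e_1=O(\delta\sqrt d)$ and $e_2=o(d)$.

(c) On the ball, $\cA_0s=-\rho\|W\|_2+o(\sqrt d)$. Note that $\lambda_0=o(\sqrt d)$. By \eqref{tilt}, Lemma \ref{barrier} applies to $h=fe^{\lambda s}$ with $G=W-\lambda\rho\|W\|_2$, $k_0=-\|W\|_2^2$, $e_1=o(\lambda_0\sqrt d)$ and $e_2=o(d)$. It gives
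\[
\log\frac{\bar h(x,r_u(x))}{h(x)}=\frac{\tau W(x)}2-\lambda\rho t-\frac{t^2}2+o(\er(x)).
\]
Subtract the same formula for $\lambda=0$.
\end{proof}

\subsection{The mean of the statistic}

\begin{ppn}\label{mean}
The assertions about $a_N$ in Theorem \ref{main} hold, and
\[
\E T-pqKN=-NKp^2q\big\{(a_N+o(t))\delta+(q+o(1))\delta^2\big\}+o(\sqrt N).
\]
\end{ppn}

\begin{proof}
For fixed $d$, Lemma \ref{basic}(i) and H\"older's inequality give
\begin{equation}\label{fractional}
\int\br x^kf^b\,dx=O(1)\qquad\text{for fixed }k\text{ and }b\in(0,1].
\end{equation}
So $a_N=O(t)$. If $d\to\infty$, then $e^{2(V-\E V)/d}\to1$ in $L^2(f)$, by Lemma \ref{basic}(i) and (ii). Hence $a_N=\frac\tau2\{\E[\nabla V\cdot\nabla s]+o(\sqrt d)\}=t(\rho+o(1))$.

For the mean we may assume $\delta>0$. Let $U$ be a Gamma$(K+1)$ variable independent of $X$. The distance from $x$ to its $(K+1)$th neighbor is distributed as $r_U(x)$, on the event $U<N$. Given this distance, the $K$ nearer points are independent draws from $\phi$ restricted to $B=B(x,r_U(x))$. Each belongs to the second sample with probability $qg(B)/\phi(B)=Q(\ell(x)+\Psi_{x,U}(\delta))$. Put $v(x,u)=\Psi_{x,u}(\delta)/\delta$ for $u\le N/2$, and $v(x,u)=0$ otherwise. As $\P(U>N/2)\le e^{-cN}$, the Mecke formula gives
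\begin{equation}\label{exactmean}
\E T=pNK\,\E Q\big(\ell(X)+\delta v(X,U)\big)+o(1).
\end{equation}
Since $pf=(p-\eta)\phi$ and $\int\eta\phi=0$,
\begin{equation}\label{quadratic}
\E Q(\ell(X))-q=-\frac1p\int\eta^2\phi=-(1+o(1))pq^2\delta^2.
\end{equation}
We claim that for $d\ge3$,
\begin{equation}\label{claim}
v(X,U)/t\ \text{ is uniformly integrable, and }\ \E v(X,U)=-a_N+o(t).
\end{equation}
We also claim that $\E|v(X,U)|=O(N^{-1/2})$ for $d\le2$. The derivative $Q'$ is bounded and continuous, $Q'(0)=pq$, $\ell(X)\to0$ in probability, and $\delta t\to0$. So these claims, with \eqref{exactmean} and \eqref{quadratic}, prove the proposition.

\emph{A bound valid everywhere.} Let $u\le N/2$, $r=r_u(x)$ and $r_0=(u/(N\omega_df(x)))^{1/d}$. Since $\phi(B_A)\ge\frac12$, we have $r\le C\sqrt d\br x$. Also $\phi\ge e^{-Cd}f(x)$ on $B(x,\sqrt d/\br x)$. So either $r\le Cr_0$, or $Cr_0>\sqrt d/\br x$. In both cases $r\le C\br x^2r_0$.

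By the mean value theorem, $v(x,u)$ is the mean of $s(Y)-s(x)$, where $Y$ has density proportional to $h=fe^{\lambda s}$ on $B=B(x,r)$, for some $\lambda\in(0,\delta)$. Integration by parts gives
\[
\int_B(y-x)h(y)\,dy=\frac12\int_B(r^2-|y-x|^2)\nabla h(y)\,dy.
\]
So the mean of $Y-x$ has norm at most $Cr^2\sqrt d\br x$. Taylor's formula for $s$ now yields
\begin{equation}\label{crude}
|v(x,u)|\le C\sqrt d\br x^2r^2\le Cd\,t\,u^{2/d}\br x^6f(x)^{-2/d}.
\end{equation}

\emph{The case $d\le2$.} Combining the two bounds on $r$ gives $r^2\le C\br x^C(u/(Nf(x)))^{1/2}$. The claim follows from \eqref{fractional} and the first inequality in \eqref{crude}.

\emph{Fixed $d\ge3$.} By \eqref{crude} and \eqref{fractional}, $v(X,U)/t$ has a bounded moment of order $7/6$. Apply (F5) to $F=(s-s(x))h$. Uniformly for $(x,u)$ in compact sets, we get $r\sim r_0$ and
\[
v(x,u)=\frac{r_0^2}{2(d+2)}\big(\cA_0s(x)+o(1)\big).
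\]
Now $\E U^{2/d}=\Gamma(K+1+2/d)/K!$ and $\int f^{1-2/d}\cA_0s=-(1+2/d)\int f^{1-2/d}\nabla V\cdot\nabla s$. This proves \eqref{claim}.

\emph{The case $d\to\infty$.} The function $\Psi_{x,u}$ is convex and vanishes at $0$. Hence
\[
-\Psi_{x,u}(-\lambda_0)/\lambda_0\le v(x,u)\le\Psi_{x,u}(\lambda_0)/\lambda_0.
\]
By Lemma \ref{local}(c), $v(x,u)=-\rho t+o(t+\tau|W(x)|)$ on $\cT\times\cU$. Note that $\tau\E|W|\le2t$. The complement of $\cT\times\cU$ has probability $O(d^{-6})$, and $\E v(X,U)^2\le Cd^2t^2$ by \eqref{crude} and Lemma \ref{basic}. So $\E|v(X,U)+\rho t|=o(t)$, which proves \eqref{claim}.
\end{proof}

\subsection{The variance of the statistic}
In this subsection $d\to\infty$. Define
\[
\Omega_u(y)=\{x:|x-y|\le r_u(x)\},\qquad m_u(y)=\frac{N\phi(\Omega_u(y))}u.
\]

\begin{lem}\label{indegree}
Uniformly in $u\in\cU$, we have $m_u\le Ce^{C\tau d}$ on $B_A$, and
\[
\log m_u(y)=-\frac{\tau W(y)}2-\frac{t^2}2+o(1+\er(y))\qquad\text{uniformly in }y\in\cT.
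\]
\end{lem}

\begin{proof}
Let $y\in B_A$. Since $r_u$ is $1$-Lipschitz, $\Omega_u(y)$ is star-shaped about $y$. By Lemma \ref{local}(a), it is therefore contained in $B(y,C\sqrt{\tau d})$, where $|\nabla r_u|\le C\sqrt\tau$. For each $w$ in the unit ball, the equation $x=y+r_u(x)w$ has a unique solution $x_w$, by contraction. The map $w\mapsto x_w$ is $C\sqrt{\tau d}$-Lipschitz and has image $\Omega_u(y)$. Its inverse has Jacobian $r_u(x)^{-d}(1+O(\sqrt\tau))$. Since $u=N\omega_dr_u(x)^d\phi(x)e^{\Lambda_u(x)}$, we obtain
\begin{equation}\label{change}
m_u(y)=\big(1+O(\sqrt\tau)\big)\,\E_we^{-\Lambda_u(x_w)},
\end{equation}
with $w$ uniform on the unit ball. This proves the first assertion.

Now let $y\in\cT$ and $r=r_u(y)$. The same formula for $u$, together with \eqref{pooled}, Lemma \ref{local}(a) and the bound on $\nabla^2V$, gives
\[
\Big|\log\frac{r_u(x_w)}r\Big|=\frac1d\Big|\log\frac{\phi(y)}{\phi(x_w)}+\Lambda_u(y)-\Lambda_u(x_w)\Big|
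\le C\tau+C\sqrt{\tau/d}\,\big(1+|\nabla V(y)\cdot w|\big).
\]
Since $\E_w|\nabla V(y)\cdot w|\le C$, it follows that
\[
\E_w|W(x_w)-W(y+rw)|\le C(\tau^{3/2}d+\tau\sqrt d)=o(\tau d).
\]
By (F5), $\E_wW(y+rw)=W(y)+\tau\|W\|_2^2/2+o(\tau d)$. Therefore
\[
\tau W(x_w)=\tau W(y)+2t^2+o(t^2)+R(w),
\]
where $R$ is centered and $C\tau^{3/2}d$-Lipschitz. By (F3), $R$ is sub-Gaussian with scale $C\sqrt\tau\,t$. Hence $\log\E_we^{\pm|R|}=o(t+t^2)$. By Lemma \ref{local}(b),
\[
\big|\Lambda_u(x_w)-\tau W(y)/2-t^2/2\big|\le|R(w)|+o(\er(y)).
\]
Insert this in \eqref{change}.
\end{proof}

\begin{lem}\label{laplace}
For every real sequence $\epsilon_N\to0$,
\[
\log\int_\cT e^{-\tau W+\epsilon_N\tau|W|}\,\phi=2t^2+o(1+t^2).
\]
\end{lem}

\begin{proof}
Let $\mathcal M(b)=\E e^{-b\tau W/2}$, for $b$ in a bounded interval. Then $\mathcal M\ge1$, because $\E W=0$. By Lemma \ref{basic}(i), \eqref{atypical} and the Cauchy--Schwarz inequality,
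\begin{equation}\label{offT}
\E\big[\br X^Ce^{C\tau|W|};\cT^c\big]=o(1).
\end{equation}
On $\cT$ we have $\nabla V\cdot\nabla W=(1+o(1))\|W\|_2^2$. So integration by parts and \eqref{offT} give
\[
\mathcal M'(b)=-\frac\tau2\int e^{-b\tau W/2}\Delta f=\frac{b\tau^2}4\E\big[\nabla V\cdot\nabla W\,e^{-b\tau W/2}\big]=(1+o(1))\,bt^2\mathcal M(b).
\]
Hence $\log\mathcal M(b)=(1+o(1))b^2t^2/2$.

Let $F=(\phi/f)e^{\epsilon_N\tau|W|}$. We have $\E e^{\tau|W|}\le\mathcal M(2)+\mathcal M(-2)$. With Lemma \ref{basic}(iii), this gives $\E F^k\le e^{o(1+t^2)}$ for each real $k$. For conjugate exponents $k,k'$, H\"older's inequality gives
\[
\frac{\E[e^{-\tau W/k'};\cT]^{k'}}{(\E F^{-k/k'})^{k'/k}}\le\E[Fe^{-\tau W};\cT]\le(\E F^k)^{1/k}\mathcal M(2k')^{1/k'}.
\]
By \eqref{offT}, the logarithm of the middle term lies between $2t^2/k'-o(1+t^2)$ and $2k't^2+o(1+t^2)$. Let $k'\downarrow1$.
\end{proof}

\begin{ppn}\label{variance}
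If $d\to\infty$, then $N^{-1}\E\sum_yD_y(D_y-1)=K^2e^{t^2+o(1+t^2)}$. If also $\tau d\to\infty$, then $\E M=o(N)$.
\end{ppn}

\begin{proof}
Let $u(x,y)=N\phi(B(x,|x-y|))$. Let $U'$ be a Gamma$(K)$ variable, and put $\pi(u)=\P(U'>u)=\P(\operatorname{Poisson}(u)<K)$. The expected number of edges with $u(x,y)>u_0$ is at most $NK\pi(u_0)$.

The sum $\sum_yD_y(D_y-1)$ counts ordered pairs of distinct edges $(x_1,y),(x_2,y)$. Three kinds of pairs contribute $o(N)$ to its mean:
\begin{itemize}
\item[--] Pairs with some $u(x_i,y)>d^2$ contribute at most $2D_{\max}NK\pi(d^2)$.
\item[--] Pairs with $y\notin B_A$ contribute at most $ND_{\max}^2100^{-d}$.
\item[--] Other pairs with $y\notin\cT$ contribute at most $CNd^4e^{C\tau d}\phi(\cT^c)$, by Lemma \ref{indegree}.
\end{itemize}

So let $y\in\cT$ and $x_1,x_2\in\Omega:=\Omega_{d^2}(y)$. Put $r=\sqrt{\tau d}$. By Lemma \ref{local}(a) and \eqref{pooled}, $\Omega\subset B(y,(1+o(1))r)$, and $N\phi=e^{o(d)}/(\omega_dr^d)$ on $B(y,3r)$. Two independent uniform points of the unit ball are within distance $1.3$ with probability at most $e^{-cd}$. So the pairs in $\Omega^2$ with $|x_1-x_2|\le1.2r$ have mass at most $e^{-cd}$ under $(N\phi)^{\otimes2}$.

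For the remaining pairs, neither $x_i$ lies in the ball $B(x_j,|x_j-y|)$ of the other. The intersection of these two balls lies in a ball of radius $0.9r$, so its mass under $N\phi$ is at most $e^{-cd}$. Both edges are therefore present with probability $\pi(u(x_1,y))\pi(u(x_2,y))+O(e^{-cd})$. As $N\phi(\Omega)\le e^{o(d)}$, the Mecke formula gives
\[
\frac1N\E\sum_yD_y(D_y-1)=\int_\cT\Big(N\int_\Omega\pi(u(x,y))\phi(x)\,dx\Big)^2\phi(y)\,dy+o(1).
\]
The expression in parentheses equals $\E[U''m_{U''}(y)]$, where $U''=\min(U',d^2)$. Since $um_u(y)$ increases with $u$, the values $U''<d^{-3}$ contribute at most $d^{-3}m_{d^{-3}}(y)$. By Lemma \ref{indegree}, the expression is $K\exp\{-\tau W(y)/2-t^2/2+o(1+\er(y))\}$. Lemma \ref{laplace} now proves the first assertion.

For the second, fix $u_0>0$. Use symmetry to restrict to pairs with $\phi(y)\le\phi(x)$. This gives
\[
\frac{\E M}N\le2K\pi(u_0)+2u_0\phi(\cT^c)+2N\int_\cT\phi(x)\int_{B(x,r_{u_0}(x))}\sqrt{\phi(x)\phi(y)}\,dy\,dx.
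\]
With $h=\sqrt\phi$, the inner integral equals $(u_0/N)e^{-\Lambda_{u_0}(x)}\bar h(x,r_{u_0}(x))/h(x)$. On $\cT$ we have $W=o(d)$, so $\Lambda_{u_0}=o(\tau d)$. On the ball,
\[
\frac{\Delta h}h=\frac{\Delta\phi}{2\phi}-\frac{|\nabla\log\phi|^2}4=-\frac{\E|\nabla V|^2}4+o(d).
\]
Lemma \ref{barrier} with constant $G$, and Lemma \ref{basic}(iv), give $\bar h(x,r_{u_0}(x))/h(x)\le e^{-c\tau d}$. Thus $\limsup\E M/N\le2K\pi(u_0)$. Let $u_0\to\infty$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{main}}
By (F4), $D_{\max}=N^{o(1)}$, so $pqK\le\sigma_N\le N^{o(1)}$. For fixed $d$ the degrees are bounded and $\sigma_N\asymp1$. In general, \eqref{sigmahat} gives
\[
\frac{\sigma_N^2}{pq}=p^2\Big\{\frac1N\E\sum_yD_y(D_y-1)-K^2\Big\}+(1-3pq)K^2+pK+pq\frac{\E M}N+o(1).
\]
Here $\E M\le KN$, and $t\asymp1$ implies $\tau d\asymp\sqrt d\to\infty$. So Proposition \ref{variance} gives parts (a)--(c).

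Adding one point changes at most $K+2D_{\max}$ edges, and so changes $\hat\sigma^2$ by at most $N^{-1+o(1)}$. By (F1), $\hat\sigma/\sigma_N\to1$ in probability.

Give the points of $\cZ$ independent uniform marks, and put $x$ in the second sample when its mark is at most $q+\eta(x)$. Let $T^0$ and $Z_N^0$ be the statistics obtained by using $q$ in place of $q+\eta(x)$. Suppose $L_N>K$, which fails with probability at most $e^{-cN}$. If $\xi_x$ is the indicator of the second sample minus $q$, then
\begin{equation}\label{decomp}
T=pqKL_N+\sum_y\xi_y(pD_y-qK)-\sum_{(x,y)\in\cE}\xi_x\xi_y,
\end{equation}
and likewise for $T^0$. Given $\cZ$, the variable $T^0-pqKL_N$ therefore has mean zero and variance $N(\hat\sigma^2-p^2q^2K^2)\ge p^2q^2KL_N$. It is a sum of $KL_N$ centered indicators, with a dependency graph of degree $N^{o(1)}$. By (F2),
\[
\E\Big[\exp\Big\{i\lambda\frac{T^0-pqKL_N}{\hat\sigma\sqrt N}\Big\}\,\Big|\,\cZ\Big]=\exp\Big\{-\frac{\lambda^2}2\Big(1-\frac{p^2q^2K^2}{\sigma_N^2}\Big)\Big\}+o_P(1).
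\]
Since $(L_N-N)/\sqrt N$ is asymptotically standard normal, so is $Z_N^0$.

It remains to control $T-T^0$. Adding a marked point changes it by at most $N^{o(1)}$. The change is zero unless an endpoint of a changed edge has different labels in the two labelings. We have $|\eta|\le C\delta(1+|s|)$. By Lemma \ref{basic}(iii), with probability $1-O(1/N)$ we have $|s|\le C\log N$ at all points of $\cZ$ and at an added point drawn from $\phi$. So (F1) gives
\[
\Var(T-T^0)\le N^{1+o(1)}(\delta+N^{-1}).
\]
This is $o(N)$ if $\delta\le N^{-1/8}$, and $o(N^2\delta^4)$ otherwise. As $\E T^0=pqKN+o(1)$, we conclude that
\[
T-T^0=\E T-pqKN+o_P(\sqrt N+N\delta^2).
\]
Divide by $\hat\sigma\sqrt N$ and apply Proposition \ref{mean}. This proves \eqref{expansion}.\qed

\section{Proof of Theorem \ref{gauss}}\label{appB}

\subsection{The variational problem}
For $I(u)<\infty$, we have $I(u,v,w)-I(u)=I(0,v,w/\sqrt{1+\kappa u})$. This is a strictly convex function of $(v,w)$, with compact sublevel sets, which vanishes at the origin. So $\theta$ is negative and continuous, and the minimum in \eqref{theta} is attained at a unique point $(v_u,w_u)$. At that point $I(u,v_u,w_u)=1+I(u)$ and $\partial_wI=-2\partial_vI>0$. Hence $w_u>0$. For $u=0$ the last equation reads $v_0=-(1+\kappa v_0-\kappa^2w_0^2)w_0$, so $v_0<0$.

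For $\varepsilon\ge0$, let
\[
\cK_\varepsilon=\{(u,v,w):\ I(u)\le1+\varepsilon,\ I(v)\le1+\varepsilon,\ v-2w\le\theta(u)+\varepsilon\}.
\]
On $\cK_0$ we have $I(u,v,w)\ge1+I(u)$. So $I\ge1$ on $\cK_0$, with equality only at $(0,v_0,w_0)$.

\begin{lem}\label{variational}
Every maximizer in \eqref{psi} has $I(v)<1$. Moreover, $0<\psi(\kappa)<1$ and $\psi(0)=\frac12$.
\end{lem}

\begin{proof}
If $\kappa=0$, then $\theta\equiv-\sqrt{12}$ and the objective is $2-u^2/2-v^2/4-w^2$. Its unique maximizer is $(0,-\sqrt3,\sqrt3/2)$. There the value is $\frac12$ and $I(v)=\frac34$.

Let $\kappa>0$, and fix the coordinate $u$ of a maximizer. Substitute $1+\kappa v=e^{2z}$ and $\kappa w=b\,e^z\sqrt{1+\kappa u}$. Then $I(u,v,w)=I(u)+i(z)+J(b)$, where
\[
i(z)=I(v)=\frac{e^{2z}-1-2z}{2\kappa^2},\qquad J(b)=-\frac{\log(1-b^2)}{2\kappa^2},
\]
and $J(b)=\infty$ for $|b|\ge1$. The constraint $v-2w\le\theta(u)$ becomes
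\[
b\ge b(z):=\frac{e^z-(1+\kappa\theta(u))e^{-z}}{2\sqrt{1+\kappa u}}.
\]
Since $b''(z)=b(z)$, the positive part $b(z)_+$ is convex. The function $\sqrt J$ is increasing and convex on $[0,1)$, being a multiple of the $\ell^2$ norm of $(b^k/\sqrt k)_{k\ge1}$. So $j(z)=J(b(z)_+)$ has a convex square root.

The maximizer corresponds to a point $z_1$ that minimizes $i+2j$ on $\{i\le1\}$. Let $z_0$ correspond to $v_u$. Then $i(z_0)+j(z_0)=1$ and $j(z_0)>0$. Suppose that $i(z_1)=1$, and move along $z_1+\lambda(z_0-z_1)$. By strict convexity, the derivative of $i$ at $\lambda=0$ is less than $i(z_0)-i(z_1)=-j(z_0)$. The right derivative of $2j$ is at most
\[
4\sqrt{j(z_1)}\big(\sqrt{j(z_0)}-\sqrt{j(z_1)}\big)\le j(z_0).
\]
So $i+2j$ decreases, which is a contradiction.

Finally, the objective equals $I(v_0)>0$ at $(0,v_0,w_0)$, and it is at most $I(v)$ on $\cK_0$. Hence $0<\psi<1$.
\end{proof}

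\subsection{The in-degrees}
Let $n=\log N$ and $\mathsf a(x)=(|x|^2-d)/\sqrt{dn}$. The \emph{type} of a pair $(x,y)$ is
\[
(u,v,w)=\big(\mathsf a(x),\ \mathsf a(y),\ x\cdot y/\sqrt{dn}\big).
\]
Then $|x-y|^2=|x|^2+d+\sqrt{dn}\,(v-2w)$.

For independent $X,Y\sim f$, the type is a normalized sum of $d$ independent, identically distributed vectors with exponential moments near zero. It satisfies the large deviation principle with speed $n$ and good rate function $I$. This is Cram\'er's theorem for $\kappa>0$, and the moderate deviation theorem for $\kappa=0$ \cite[Corollary 6.1.6 and Theorem 3.7.1]{DZ}.

Now fix points $x_N$ with $\mathsf a(x_N)\to u$ and $I(u)<\infty$, and rotate them to multiples of $(1,\ldots,1)$. The same theorems show that the coordinates $(v,w)$ of the type of $(x_N,Y)$ have rate function $I(u,v,w)-I(u)$. This holds along every such sequence, so the resulting bounds are locally uniform in $u$. The same is true with the roles of the two points exchanged. All these statements remain true with $\phi$ in place of $f$, by the bound $\phi\ge pf$, Lemma \ref{basic}(iii) and H\"older's inequality.

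\begin{lem}\label{hubs}
We have $\sum_yD_y^2=N^{1+\psi+o_P(1)}$ and $\max_yD_y^2=o_P(\sum_yD_y^2)$. With probability tending to one, $|\mathsf a|\le C$ on $\cZ$, and at most $N^{1-c}$ edges $(x,y)$ have $\mathsf a(y)\ge v_0/2$.
\end{lem}

\begin{proof}
Fix $\varepsilon>0$. With probability tending to one, $I(\mathsf a(x))\le1+\varepsilon$ for all $x\in\cZ$. For such $x$, the points $y$ with $v-2w<\theta(u)+\varepsilon$ form a ball centered at $x$. Its mass under $N\phi$ is at least $N^{c(\varepsilon)}$. So with probability tending to one, every edge has its type in $\cK_\varepsilon$.

Given $y$, the number of $x\in\cZ$ for which $(x,y)$ has type in $\cK_\varepsilon$ is Poisson. Bound its mean by the conditional large deviation principle, cover the range of $\mathsf a(y)$ by finitely many short intervals, and let $\varepsilon\downarrow0$. The Mecke formula, Markov's inequality and Poisson tail bounds give
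\[
\sum_yD_y(D_y-1)\le N^{1+\psi+o_P(1)},\qquad\max_yD_y\le N^{\max(\chi^*,0)+o_P(1)},
\]
where $\chi^*$ is the maximum of $\chi(u,v,w)=1+I(v)-I(u,v,w)$ on $\cK_0$. On this set $2\chi-I(v)\le\psi$ and $I(v)\le1$. By Lemma \ref{variational}, these cannot both be equalities. So $2\chi^*<1+\psi$.

Also, the infimum of $I$ on $\cK_\varepsilon\cap\{v\ge v_0/2\}$ exceeds $1$ for small $\varepsilon$. The expected number of pairs with such a type is therefore at most $N^{1-2c}$. This proves the last assertion.

It remains to bound $\sum_yD_y^2$ from below. Take a maximizer $(u,v,w)$ of \eqref{psi}. It has $I(v)<1$ and $\chi=(\psi+I(v))/2>0$. Let $\varepsilon$ be small. Increase $w$ slightly, and take a small open box around the new point on which $v-2w-\theta(u)$ is negative and bounded away from zero. If $(x,y)$ has its type in the box, then $N\phi(B(x,|x-y|))\le N^{-c}$.

For $y$ with $\mathsf a(y)$ close enough to $v$, the number of $x\in\cZ$ giving a type in the box is Poisson with a mean $\mu_y\ge N^{\chi-\varepsilon}$. By the Mecke formula, the expected number of these $x$ with $(x,y)\notin\cE$ is at most $N^{-c}\mu_y$. So a point added at $y$ has $D_y\ge N^{\chi-\varepsilon}/2$ with probability $1-o(1)$, uniformly in $y$. The number of such $y$ in $\cZ$ is Poisson with mean at least $N^{1-I(v)-\varepsilon}$, which tends to infinity. The Mecke formula and Markov's inequality now give $\sum_yD_y^2\ge N^{1+\psi-3\varepsilon}/8$ with probability tending to one.
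\end{proof}

\subsection{Completing the proof of Theorem \ref{gauss}}
Since $\psi>0$, Lemma \ref{hubs} gives
\[
N\hat\sigma^2=(1+o_P(1))\,pq\sum_y(pD_y-qK)^2=N^{1+\psi+o_P(1)}.
\]
We have $s=\pm\sqrt{n/2}\,\mathsf a$. So with probability tending to one, $\max_{\cZ}|\eta|\le C\delta\sqrt n=o(1)$, and $\eta=pq\delta s+O(\delta^2n)$ on $\cZ$.

In \eqref{decomp}, write $\xi_x=\tilde\xi_x+\eta(x)$. Given $\cZ$, the $\tilde\xi_x$ are independent and centered, with variances $pq+o(1)$. By Lemma \ref{hubs} and Lindeberg's theorem,
\[
G_N:=\frac1{\hat\sigma\sqrt N}\sum_y\tilde\xi_y(pD_y-qK)
\]
converges in distribution to $N(0,1)$.

The terms $L_N-N$ and $\sum_\cE\tilde\xi_x\tilde\xi_y$ are $O_P(\sqrt N)$. The sum $\sum_\cE(\eta(x)\tilde\xi_y+\tilde\xi_x\eta(y))$ has conditional variance at most $\max_\cZ\eta^2\sum_y(D_y+K)^2=o_P(N\hat\sigma^2)$. All three are negligible. What remains of \eqref{decomp} is
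\[
p\sum_{(x,y)\in\cE}\eta(y)-qK\sum_y\eta(y)-\sum_{(x,y)\in\cE}\eta(x)\eta(y).
\]
The second sum is $O_P(\delta\sqrt N)$, because $\int\eta\phi=0$. The third is $O_P(N\delta^2n)$. By the last assertion of Lemma \ref{hubs} and $v_0<0$, the first has exact order $N\delta\sqrt n$. It is negative when $g$ has the larger variance, and positive otherwise. Hence
\[
Z_N=G_N\mp N^{(1-\psi)/2-\beta+o_P(1)}+o_P(1),
\]
and the theorem follows.\qed

\end{document}
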